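# Multipath Channels with Delays off the Sampling Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Noncoherent multipath fading channels with real-valued path delays are studied. The input is band-limited, the output is sampled once per symbol, and the path gains are independent and uniformly unpredictable from their past. For finitely many paths, the capacity pre-loglog is shown to be $1/r$, where $r$ is the number of distinct delays modulo the sampling period. For equally spaced paths whose spacing is irrational and not a Liouville number, and whose variances are nonincreasing and satisfy a mild summability condition, capacity is unbounded if, and only if, the variances decay faster than double-exponentially along a subsequence. For every profile of bounded delay spread, capacity is determined up to constant factors and an additive constant. If the spread is less than one sampling period, it is determined up to an additive constant.

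## 1. Introduction

This paper asks how the capacity of a multipath fading channel at high signal-to-noise ratio (SNR) depends on where the path delays lie relative to the sampling grid. The channel is noncoherent: the terminals know the law of the fading but not its realization.

For a single path of finite entropy rate, Lapidoth & Moser [1] proved that capacity grows like $\log\log\mathrm{SNR}$. Koch & Lapidoth treated several paths, with the $\ell$-th path delayed by exactly $\ell$ samples. They showed in [2] that capacity is bounded if the variances of the path gains decay *exponentially or slower*, and unbounded if they decay *faster than double-exponentially*. In [3] they improved the second condition to *faster than exponentially*. For finitely many paths they found that the pre-loglog, i.e., the limiting ratio of capacity to $\log\log\mathrm{SNR}$, always equals $1$ [4].

Physical delays need not be multiples of the sampling period. A path off the grid spreads over infinitely many discrete-time taps, whose variances decay only quadratically. This suggests bounded capacity. But the taps are correlated and stem from a single path, which suggests a pre-loglog of $1$. The results above do not decide the matter. Related work on the sensitivity of noncoherent capacity to the channel model concerns underspread channels [5] and the pre-log of oversampled block fading [6]. The present question does not seem to have been studied.

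We show that, for two paths with a generic delay difference, neither guess is correct: the pre-loglog is $1/2$. We also show that the improvement from [2] to [3] is a property of the grid. For almost every spacing of the paths, the double-exponential condition of [2], with its limit replaced by a limit superior, is necessary as well as sufficient among nonincreasing profiles that satisfy a mild summability condition.

### 1.1 Channel Model

Time is measured in sampling periods. The inputs $x_1,\ldots,x_n\in\mathbb C$ produce the waveform
$$x(t)=\sum_{j=1}^n x_j\operatorname{sinc}(t-j),$$
where $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. The outputs are
$$Y_k=\sum_{\ell=0}^\infty H_k^{(\ell)}x(k-d_\ell)+Z_k,\qquad k=1,\ldots,n,\tag{1}$$
with fixed real delays $d_\ell\ge0$ and $d_0=0$. This is the usual sampled baseband model [7, Sec. 2.2]. For $d_\ell=\ell$ it reduces to the channel of [2]–[4].

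The noise $\{Z_k\}$ is IID circularly-symmetric complex Gaussian of unit variance. For each $\ell$, the gain $\{H_k^{(\ell)}\}$ is a zero-mean stationary process, not necessarily Gaussian, of variance $\alpha_\ell$ and differential entropy rate $h_\ell$. The gain processes, the noise, and the input are mutually independent. We assume $\alpha_0>0$ and normalize $\sum_\ell\alpha_\ell=1$. We further assume that, for some $\epsilon\in(0,1]$,
$$h_\ell\ge\log(\pi e\,\epsilon\,\alpha_\ell)\quad\text{whenever }\alpha_\ell>0.\tag{2}$$
This says that $\inf_\ell(h_\ell-\log\alpha_\ell)$, which appears in the upper bounds of [4, Prop. 4], is finite.

The *delay profile* is the probability measure $\mu$ that puts mass $\alpha_\ell$ at $d_\ell$.

### 1.2 Channel Capacity

Following [3], we define
$$C(\mathrm{SNR})\triangleq\liminf_{n\to\infty}\frac1n\sup I(X_1^n;Y_1^n),$$
where the supremum is over all input laws with $\sum_k\mathsf E|X_k|^2\le nP$, and $\mathrm{SNR}\triangleq P$. Logarithms are natural. All results concern this quantity, and no coding theorem is asserted.

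For delays on the grid, the following is known.

**Theorem 1 (Koch & Lapidoth).** *Let $d_\ell=\ell$.*

1. *If $\liminf_\ell\alpha_{\ell+1}/\alpha_\ell>0$ (with $0/0\triangleq0$), then capacity is bounded.*
2. *If $\frac1\ell\log\frac1{\alpha_\ell}\to\infty$, then capacity is unbounded.*
3. *If only finitely many $\alpha_\ell$ are positive, then $C(\mathrm{SNR})/\log\log\mathrm{SNR}\to1$.*

*Proof.* See [4, Thms. 1 & 3]. ∎

### 1.3 Main Results

Let $\|y\|$ denote the distance from $y$ to the nearest integer. We write $\log^+y\triangleq\log\max\{1,y\}$ and $y^+\triangleq\max\{0,y\}$, and we set $1/0\triangleq\infty$. The letter $c$ denotes finite constants that do not depend on the SNR, the blocklength, or the input.

**Theorem 2.** *Suppose that only finitely many paths have positive variance, and that their delays take exactly $r$ distinct values modulo $1$. Then, for all large SNR,*
$$\frac1r\log\log\mathrm{SNR}-\log\log\log\mathrm{SNR}-c\;\le\;C(\mathrm{SNR})\;\le\;\frac1r\log\log\mathrm{SNR}+c.$$
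*In particular, the pre-loglog is $1/r$.*

*Proof.* See Section 2.4. ∎

We next keep the equally spaced paths of [3], but let their spacing $\Delta>0$ differ from the sampling period. We assume that, for some $c_\Delta,\rho>0$,
$$\|q\Delta\|\ge c_\Delta\,q^{-\rho},\qquad q=1,2,\ldots\tag{3}$$
That is, $\Delta$ is irrational and not a Liouville number. This holds for almost every $\Delta$ and for every irrational algebraic $\Delta$.

**Theorem 3.** *Let $d_\ell=\ell\Delta$, where $\Delta$ satisfies (3). Let $\{\alpha_\ell\}$ be nonincreasing, with $\sum_\ell\alpha_\ell^\lambda<\infty$ for some $0<\lambda<1$. Then*
$$\left(\limsup_{\ell\to\infty}\frac1\ell\log\log\frac1{\alpha_\ell}=\infty\right)\iff\left(\sup_{\mathrm{SNR}>0}C(\mathrm{SNR})=\infty\right).$$
*In the unbounded case $C(\mathrm{SNR})/\Psi(\mathrm{SNR})\to1$, where*
$$\Psi(\mathrm{SNR})\triangleq\sup_{N\ge1}\frac1N\log^+\log\frac1{\alpha_N+1/\mathrm{SNR}}.$$

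*Proof.* See Section 2.5. ∎

For example, let $\kappa>1$. The profile $\alpha_\ell\propto\exp(-\ell^\kappa)$ has unbounded capacity when $\Delta=1$ [3], but bounded capacity for almost every $\Delta$. The profile $\alpha_\ell\propto\exp(-\exp(\ell^\kappa))$ has $C(\mathrm{SNR})\sim(\log\log\mathrm{SNR})^{1-1/\kappa}$ for almost every $\Delta$. Condition (3) cannot be weakened to irrationality; see the end of Section 2.5.

For a general profile of bounded spread, what matters is how well the delays can be quantized modulo $1$. Define
$$D_N\triangleq\min_{\theta_1,\ldots,\theta_N}\int\min_i\|s-\theta_i\|^2\,d\mu(s)$$
and
$$\Phi(\mathrm{SNR})\triangleq\sup_{N\ge1}\frac1N\log^+\log\frac1{D_N+1/\mathrm{SNR}}.$$

**Theorem 4.** *Suppose that $\mu$ is supported in $[0,d]$. Then, at every SNR,*
$$\Phi-\log(1+\Phi)-c\;\le\;C\;\le\;(\lfloor d\rfloor+1)\,\Phi+c.$$
*Hence capacity is unbounded if, and only if, $\limsup_N\frac1N\log\log\frac1{D_N}=\infty$. If $d<1$, then*
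$$|C(\mathrm{SNR})-\Phi(\mathrm{SNR})|\le c,$$
*where $c$ depends only on $d$ and $\epsilon$.*

*Proof.* See Section 2.6. ∎

For example, two paths of equal variance at delays $0$ and $d_1\le1/2$ have
$$C(\mathrm{SNR})=\max\left\{\log^+\log\frac1{d_1^2+1/\mathrm{SNR}},\;\frac12\log^+\log\mathrm{SNR}\right\}+O(1),$$
uniformly in $d_1$. Up to a bounded term, capacity follows the single-path law until $\mathrm{SNR}\approx d_1^{-2}$, then stalls, and later resumes its growth with half the slope.

The proofs give two extensions.

- The upper bounds hold for all input waveforms with spectrum in $[-W/2,W/2]$ and mean energy at most $nP$, with the leading term multiplied by $W$. Thus no band-limited pulse shape can make a bounded capacity unbounded.
- The channel enters only through property (5) below and through $\mu([0,1/4))>0$. Theorem 4 therefore also covers diffuse memoryless Gaussian scattering, where $\mu$ need not be discrete. If $\mu$ has a nonzero absolutely continuous part, then $N^2D_N$ is bounded away from zero, so capacity is bounded.

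## 2. Proofs of Theorems 2–4

Section 2.1 shows that, up to a constant per sample, all information is carried by the order of magnitude of the output variance. Section 2.2 controls this variance by placing a zero of the waveform on each cluster of delays. Section 2.3 shows that zeros are also necessary: away from them, a band-limited waveform follows an envelope of bounded entropy per sample. Sections 2.4–2.6 then count zeros, of which there is about one per sample.

### 2.1 Output Levels

For a waveform $x$, define
$$A_k(x)\triangleq\Big(\int|x(k-s)|^2d\mu(s)\Big)^{1/2},\qquad G_k\triangleq1+A_k^2,\qquad V_k\triangleq\log G_k,$$
and let $J_k\triangleq\lfloor V_k\rfloor$. We have
$$|V_k(x)-V_k(y)|\le A_k(x-y),\qquad\sum_{k\in\mathbb Z}|x(k-s)|^2\le\lceil W\rceil\,\|x\|_2^2.\tag{4}$$
The first inequality holds because $A_k$ is a seminorm and $a\mapsto\log(1+a^2)$ is $1$-Lipschitz. The second holds for every $s$ when $x$ has spectrum in $[-W/2,W/2]$, by Parseval's identity and the Cauchy–Schwarz inequality.

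The channel satisfies
$$\mathsf E\big[|Y_k|^2\,\big|\,X=x\big]=G_k(x),\qquad h\big(Y_k\,\big|\,Y_1^{k-1},X=x\big)\ge\log\big(\pi e\,\epsilon\,G_k(x)\big).\tag{5}$$
The inequality is obtained as in [4, Eqs. (40)–(46)]: one conditions on the past gains and applies the entropy power inequality and (2). With infinitely many paths, one also conditions on all paths beyond a given index and lets that index tend to infinity.

**Lemma 5.** *For every input law of finite mean energy,*
$$\big|I(X;Y_1^n)-H(J_1^n)\big|\le cn,$$
*where $c$ depends only on $\epsilon$.*

*Proof.* Since $J_1^n$ is a function of $X$, property (5) and the Gaussian entropy bound give
$$I(X;Y_1^n)\le H(J_1^n)+h(Y_1^n|J_1^n)-h(Y_1^n|X)\le H(J_1^n)+n\log(e/\epsilon).$$

In the other direction, $I(X;Y_1^n)\ge H(J_1^n)-\sum_kH(J_k|Y_k)$. Given $X=x$, the variable $\tilde Y=Y_k/\sqrt{G_k}$ has unit second moment and entropy at least $\log(\pi e\epsilon)$. Comparison with the density $\pi^{-3/2}|y|^{-1}e^{-|y|^2}$ yields
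$$h(\tilde Y)\le c+\mathsf E\log|\tilde Y|.$$
As $\mathsf E\log^+|\tilde Y|\le1$, it follows that $\mathsf E\big|\log|\tilde Y|\big|\le c$. The integer $J_k-\lfloor\log|Y_k|^2\rfloor$ thus has bounded mean modulus. An integer-valued variable $Z$ has entropy at most $1+\mathsf E|Z|$, so $H(J_k|Y_k)\le c$. ∎

### 2.2 Capacity Lower Bound

For an integer $L\ge1$, let
$$R_N\triangleq\log\frac1{D_N+\mu((L,\infty))+1/P},\qquad\Phi_L\triangleq\sup_{N\ge1}\frac1N\log^+\frac{R_N}L.$$

**Proposition 6.** *For every delay profile, every $L$, and every SNR,*
$$C(\mathrm{SNR})\ge\Phi_L-\log(1+\Phi_L)-c,$$
*where $c$ depends only on $\epsilon$ and on a lower bound $w>0$ for $\mu([0,1/4))$.*

*Proof.* Write $\phi=\Phi_L$. We may assume that $\phi$ exceeds a large constant depending on $w$. Since $R_N\le\log P$, the supremum is attained at some $N$. Put $R=R_N=Le^{N\phi}$.

*Clusters of delays.* Let $\theta_1,\ldots,\theta_N\in[-\frac12,\frac12)$ attain $D_N$. For $s\in[0,L]$, let $\hat s$ be a nearest point of the form $\theta_i+m$, $m\in\mathbb Z$, within $[s-\frac12,s+\frac12)$. Then $0\le m\le L$.

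The set where $|s-\hat s|>1/4$ has mass at most $16e^{-R}\le w/2$. All other $s\in[0,1/4)$ have $m=0$. After relabeling the $\theta_i$, the masses
$$\beta_m\triangleq\mu\{s\in[0,L]:\hat s=\theta_1+m\}$$
therefore satisfy $\beta_0\ge w/(2N)$.

Order the remaining points so that $\eta_i\triangleq\|\theta_i-\theta_1\|$ is nondecreasing in $i$. Deleting $\theta_2,\ldots,\theta_{j+1}$ increases each quantization error by at most $\eta_{j+1}$. Minkowski's inequality gives
$$e^{-R_{N-j}/2}\le e^{-R/2}+\eta_{j+1},\qquad1\le j<N.$$
Since $N$ attains the supremum, $R_{N-j}\le Re^{-j\phi}$. Hence $\eta_{j+1}\ge\frac12\exp(-Re^{-j\phi}/2)$. In particular the $\theta_i$, $i\ge2$, differ from $\theta_1$; the same argument with any other base point shows that all the $\theta_i$ are distinct. Summing over $j$,
$$\sum_{i=2}^N\log\frac1{\eta_i}\le N\log2+\frac R{2(e^\phi-1)}.\tag{6}$$

*Pulses.* Let $\tau=L\lceil\phi\rceil$, $B=\tau+L$, and $M=NB+1$. Consider the $NB$ nodes
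$$\mathcal N=\{j-\theta_i:\;1-L\le j\le\tau,\;1\le i\le N\}.$$
For $\nu=1,\ldots,\tau$, put $z_\nu=\nu-\theta_1$ and
$$\psi_\nu(t)=\operatorname{sinc}^2\Big(\frac{t-z_\nu}M\Big)\prod_{z\in\mathcal N\setminus\{z_\nu\}}\frac{\sin(\pi(t-z)/M)}{\sin(\pi(z_\nu-z)/M)}.$$
The spectrum of $\psi_\nu$ lies in $[-\frac12,\frac12]$. The pulse equals $1$ at $z_\nu$ and vanishes at every other point of $\mathcal N+M\mathbb Z$.

To bound the denominator, fix $i$ and order the $B$ distances $\operatorname{dist}(z_\nu-j+\theta_i,M\mathbb Z)$. The smallest is at least $\eta_i$; for $i=1$ it belongs to the omitted factor. For $l\ge2$, the $l$-th smallest is at least $(l-1)/2$. We also have
$$|\sin(\pi y/M)|\ge\frac2M\operatorname{dist}(y,M\mathbb Z),\qquad\frac{(B-1)!}{M^B}\ge(4eN)^{-B}.$$
Consequently,
$$|\psi_\nu(t)|\le K\operatorname{sinc}^2\Big(\frac{t-z_\nu}M\Big),\qquad K\triangleq(4eN)^{NB}\prod_{i=2}^N\frac1{\eta_i}.$$
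Since $\tau\le B\le L(\phi+2)$ and $R=Le^{N\phi}$, it follows from (6) that
$$\tau K\le e^{R/8}\tag{7}$$
once $\phi$ is large, uniformly in $N$ and $L$.

*Inputs.* Let $\Gamma=\lfloor R/(4\tau)\rfloor$. For $0\le b<\lfloor n/M\rfloor$ and $1\le\nu\le\tau$, draw labels $a_{b,\nu}$ independently and uniformly from $\{0,\ldots,\Gamma-1\}$. Define positive amplitudes by
$$\xi_{b,\nu}^2=P\exp\big(-R/2+(\nu-1)\Gamma+a_{b,\nu}\big).$$
They increase with $\nu$ and satisfy
$$1\le Pe^{-R/2}\le\xi_{b,\nu}^2\le Pe^{-R/4}.$$
Let
$$\tilde X(t)=\sum_{b,\nu}\xi_{b,\nu}\,\psi_\nu(t-bM).$$
By (7) and the identity $\sum_{b\in\mathbb Z}\operatorname{sinc}^2(y-b)=1$, we have $|\tilde X(t)|\le\sqrt P$. The inputs $X_j=\tilde X(j)$, $1\le j\le n$, thus meet the power constraint.

The transmitted waveform $X$ differs from $\tilde X$ only through the samples outside $[1,n]$. These decay at least like the inverse distance to $[1,n]$, so $\|X-\tilde X\|_2$ is bounded uniformly in $n$ and in the labels. By (4),
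$$\sum_{k=1}^n|V_k(X)-V_k(\tilde X)|=O(\sqrt n).\tag{8}$$

*Rate.* Let $k=bM+\nu$ and $s\in[0,L]$. Then $\tilde X(k-\hat s)$ equals $\xi_{b,\nu-m}$ if $\hat s=\theta_1+m$ with $m<\nu$, and is zero otherwise. Bernstein's inequality gives $|\tilde X'|\le\pi\sqrt P$. Therefore
$$\Big|A_k(\tilde X)-\Big(\sum_{m<\nu}\beta_m\xi_{b,\nu-m}^2\Big)^{1/2}\Big|\le\sqrt{P\big(\pi^2D_N+\mu((L,\infty))\big)}\le\pi e^{-R/4}\xi_{b,\nu}.\tag{9}$$
The sum in (9) lies between $\beta_0\xi_{b,\nu}^2$ and $\xi_{b,\nu}^2$. For large $\phi$ we have $\pi e^{-R/4}\le\sqrt{\beta_0}/2$, so
$$\big|V_k(\tilde X)-\log\xi_{b,\nu}^2\big|\le c+\log N.$$
Thus $J_k$ determines $a_{b,\nu}$ up to an error of at most $c+\log N+|V_k(X)-V_k(\tilde X)|$. Together with (8), this gives
$$H(J_1^n)\ge\Big\lfloor\frac nM\Big\rfloor\tau\,(\log\Gamma-c-\log N)-O(\sqrt n).$$
Lemma 5 now yields
$$C(\mathrm{SNR})\ge\frac\tau M(\log\Gamma-c-\log N)-c.\tag{10}$$
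The proposition follows because
$$\frac{1-2/\phi}N\le\frac\tau M\le\frac1N,\qquad\log\Gamma\ge N\phi-\log(8\lceil\phi\rceil).\qquad∎$$

### 2.3 Capacity Upper Bound

In all upper bounds, the input may be any random waveform with spectrum in $[-W/2,W/2]$ and $\mathsf E\|X\|_2^2\le nP$. Constants may depend on $W$. The inputs of Section 1.1 have $W=1$.

We first replace the waveform by a trigonometric polynomial. We say that such a polynomial has *period $p$ and degree at most $m$* if its frequencies are among $m+1$ consecutive multiples of $1/p$.

Let $p=n+4\lceil\sqrt n\rceil$. Let $\chi$ be the indicator of $[-2\lceil\sqrt n\rceil,\,n+2\lceil\sqrt n\rceil)$ convolved with $n^{-1/4}\operatorname{sinc}^2(n^{-1/4}t)$. Then $\chi\ge0$ and $\sum_b\chi(t+bp)=1$, and $1-\chi\le n^{-1/4}$ on $[-\sqrt n,n]$. By Poisson summation,
$$T(t)\triangleq\sum_{b\in\mathbb Z}\chi(t+bp)\,x(t+bp)$$
has period $p$ and degree at most
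$$m\triangleq\lfloor(W+2n^{-1/4})p\rfloor=Wn+o(n).$$
The Cauchy–Schwarz inequality gives
$$|T(t)-x(t)|^2\le2(1-\chi(t))^2\sum_b|x(t+bp)|^2.$$
Treating delays below and above $\sqrt n$ separately and using (4), we obtain
$$\sum_{k=1}^nA_k(T-x)^2\le2\lceil W\rceil\Big(n^{-1/2}+\mu((\sqrt n,\infty))\Big)\|x\|_2^2.\tag{11}$$
At fixed $P$, the mean of the right-hand side is $o(n)$.

The next lemma provides the envelope.

**Lemma 7.** *Let $n$ be large, and let $T\ne0$ have period $p$ and degree at most $m$. There exist a $p$-periodic set $\mathcal Z\subset\mathbb R$ with at most $m$ points per period, real numbers $u_k$, and numbers $\Lambda_k\ge1$ such that*
$$|u_k-u_{k-1}|\le\Lambda_k,\qquad\sum_{k=1}^n\log\Lambda_k\le cn,\tag{12}$$
*with $c$ depending only on $W$, and such that, for all real $s$,*
$$\log|T(k+s)|^2\le u_k+(1+|s|)^5\Lambda_k.\tag{13}$$
*Moreover, if $0<\eta\le1$ and $\operatorname{dist}(k+s,\mathcal Z)\ge\eta$, then*
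$$\log|T(k+s)|^2\ge u_k-(1+|s|)^5\Lambda_k\log(e/\eta).\tag{14}$$

*Proof.* Factor $T$ as a polynomial in $e^{2\pi\mathrm it/p}$ and reflect its zeros into the closed lower half-plane. This gives $|T|=|f|$ on $\mathbb R$, where
$$f(\zeta)=f_0\prod_{j=1}^{m'}\sin\frac{\pi(\zeta-z_j)}p,\qquad\operatorname{Im}z_j\le0,\quad m'\le m.$$
The case $m'=0$ is trivial, so let $m'\ge1$. Let $\mathcal Z$ consist of the real parts of the zeros of $f$, and put $u_k=\log|f(k+\mathrm i)|^2$.

In the upper half-plane, $F=\mathrm if'/f$ satisfies
$$\operatorname{Re}F(\zeta)=\sum_z\frac{\operatorname{Im}(\zeta-z)}{|\zeta-z|^2}>0,\tag{15}$$
where $z$ runs over all zeros of $f$, with multiplicity. Hence $S=\operatorname{Re}\sqrt F$ is positive and harmonic, and $S^2\le|F|\le2S^2$. Harnack's inequality gives
$$S(t+s+\mathrm i)\le(1+|s|)^2S(t+\mathrm i).\tag{16}$$

As a function of $e^{2\pi\mathrm i\zeta/p}$, the root $\sqrt F$ is analytic in the unit disc and equals $\sqrt{\pi m'/p}$ at the origin. The mean value property and (16) therefore give
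$$\sum_{k=1}^pS(k+\mathrm i)\le4\int_0^pS(t+\mathrm i)\,dt=4\sqrt{\pi m'p}\le cn.$$
Set $\Lambda_k=1+128\,S(k+\mathrm i)^2$. The second part of (12) follows from $\log(1+y^2)\le y$ for $y\ge0$.

Integrating $F$ horizontally and using (16), we get
$$\big|\log|f(k+s+\mathrm i)|^2-u_k\big|\le4(1+|s|)^5S(k+\mathrm i)^2.\tag{17}$$
This proves the first part of (12). It also proves (13), because $|f(t)|\le|f(t+\mathrm i)|$.

For (14), put $t=k+s$. Every zero $z$ satisfies $|t-z|\ge\eta$. With $y=-\operatorname{Im}z$, we claim that
$$\log\frac{|t+\mathrm i-z|^2}{|t-z|^2}\le8\log(e/\eta)\,\frac{1+y}{|t+\mathrm i-z|^2}.$$
If $|t-z|\ge1$, the left-hand side is at most $(1+2y)/|t-z|^2$, and $|t+\mathrm i-z|\le2|t-z|$. If $|t-z|<1$, it is at most $\log(4/\eta^2)$, and $|t+\mathrm i-z|\le2$. The claim holds in both cases.

Integrating (15) vertically and summing the claim over the zeros, we obtain
$$\log\frac{|f(t+\mathrm i)|^2}{|f(t)|^2}\le8\log(e/\eta)\operatorname{Re}F(t+\mathrm i)\le16\log(e/\eta)(1+|s|)^4S(k+\mathrm i)^2.$$
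Together with (17), this is (14). ∎

The following lemma turns a count of zeros into a capacity bound. In its applications, $N_k$ is the number of zeros charged to time $k$, and $Q(N)$ limits how far $N$ zeros can push the output level below the envelope.

**Lemma 8.** *Fix $\omega>0$ and $Q:\{0,1,\ldots\}\to[1,\infty]$ with $Q(0)<\infty$. Suppose that, for all large $n$, every $T\ne0$ of period $p$ and degree at most $m$ admits real numbers $u_k$ and $\Lambda_k\ge1$ satisfying (12) with a fixed constant, and integers $N_k\ge0$, such that*
$$|V_k(T)-u_k^+|\le\Lambda_kQ(N_k),\qquad\sum_{k=1}^nN_k\le\omega m.$$
*Then, with $\Omega\triangleq\log(e+P)$,*
$$C(\mathrm{SNR})\le\omega W\sup_{N\ge1}\frac{\log\min\{Q(N),\Omega\}}N+c.$$

*Proof.* Given an input $x$, form $T$ as above. If $T=0$, take $u_k=N_k=0$ and $\Lambda_k=1$. Let $U_k=\min\{u_k^+,\Omega\}$ and
$$\Lambda_k'=\Big\lceil\Lambda_k+A_k(T-x)+\frac{G_k(x)}{e+P}\Big\rceil.$$
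We have $0\le V_k(x)\le\Omega+G_k(x)/(e+P)$. With (4) and the hypothesis, this gives
$$|V_k(x)-U_k|\le\Lambda_k'\min\{Q(N_k),\Omega\}.\tag{18}$$

We describe $J_1^n$ as follows. First we send $\lfloor U_1\rfloor$ and all the integers $N_k$, $\Lambda_k'$, and $\lfloor U_k\rfloor-\lfloor U_{k-1}\rfloor$. For these we use a prefix code that spends at most $c\log(2+|j|)$ nats on the integer $j$. Then we send each $J_k-\lfloor U_k\rfloor$ with a fixed-length code for the range given by (18). The total length is at most
$$\sum_{k=1}^n\log\min\{Q(N_k),\Omega\}+c\sum_{k=1}^n\big(1+N_k+\log\Lambda_k'\big)+c\log(2+\Omega).$$

The first sum is at most $n\log Q(0)$ plus $\omega m$ times the supremum in the statement. The second sum is at most
$$cn+\sum_{k=1}^n\Big(A_k(T-x)+\frac{G_k(x)}{e+P}\Big).$$
By (4) and (11), the mean of this expression is at most $cn$ for large $n$.

Assigning to each value of $J_1^n$ its shortest description defines a prefix code, whose mean length bounds $H(J_1^n)$. We apply Lemma 5, divide by $n$, and let $n$ tend to infinity. ∎

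### 2.4 Finitely Many Paths

We prove Theorem 2. Choose $L$ at least as large as every delay of a path with positive variance. Since $D_r=0$, we have
$$\Phi_L\ge\frac1r\log^+\frac{\log P}L.$$
The lower bound follows from Proposition 6, because $y-\log(1+y)$ is increasing for $y\ge0$.

For the upper bound, choose $r$ paths of positive variance whose delays $s_1,\ldots,s_r$ are distinct modulo $1$. Choose $0<\eta<1/2$ such that the arcs $(s_j-\eta,s_j+\eta)$ are disjoint modulo $1$. Apply Lemma 7, and let $N_k$ be the number of $j$ with $\operatorname{dist}(k-s_j,\mathcal Z)<\eta$. The open intervals of radius $\eta$ about the points $k-s_j$ are disjoint modulo $p$, so $\sum_kN_k\le m$.

Since the delays are bounded, (13) gives $V_k(T)\le u_k^++c\Lambda_k$. If $N_k<r$, then (14) applies to one of the chosen paths. Together with $V_k(T)\ge0$, it gives $V_k(T)\ge u_k^+-c\Lambda_k$.

After multiplying $\Lambda_k$ by a constant, we may apply Lemma 8 with $\omega=1$, with $Q(N)=1$ for $N<r$, and with $Q(N)=\infty$ otherwise. This yields
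$$C(\mathrm{SNR})\le\frac Wr\log\log(e+P)+c.\qquad∎$$

### 2.5 Equally Spaced Paths

We prove Theorem 3. The function $\Psi$ is nondecreasing in the SNR, and it is unbounded exactly when the limit superior in the theorem is infinite. It therefore suffices to show that, for every $0<\delta<1$ and all $P\ge1$,
$$\Psi-\log(1+\Psi)-c\;\le\;C\;\le\;\frac W{1-\delta}\Psi+c_\delta,\tag{19}$$
and to take $W=1$.

*Lower bound.* Given $N$, choose $L=\lceil N\Delta\rceil$. Both $D_N$ and $\mu((L,\infty))$ are at most
$$\sum_{\ell\ge N}\alpha_\ell\le\alpha_N^{1-\lambda}\sum_\ell\alpha_\ell^\lambda.$$
Hence
$$R_N\ge(1-\lambda)\log\frac1{\alpha_N+1/P}-c.$$
Since $(\log L)/N$ is bounded, we get $\sup_L\Phi_L\ge\Psi-c$. Proposition 6 gives the left inequality in (19).

*Upper bound.* We first select most of the delays in such a way that they cannot share zeros. Let $\eta_\ell=\eta_02^{-\ell}$, with $0<\eta_0<1/2$. Discard the index $\ell$ if $\|(\ell-j)\Delta\|<2\eta_j$ for some $0\le j<\ell$.

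The set $\{q\ge0:\|q\Delta\|<2\eta_j\}$ contains $0$. By (3), its elements are at least $(c_\Delta/(4\eta_j))^{1/\rho}$ apart. The number of discarded indices up to any $\ell$ is therefore at most
$$\ell\sum_{j\ge0}(4\eta_j/c_\Delta)^{1/\rho}\le\delta\ell,$$
provided that $\eta_0$ is small enough. The retained indices $0=\ell_0<\ell_1<\cdots$ thus satisfy
$$\ell_N\le\frac N{1-\delta}.\tag{20}$$
By construction, the open arcs of radius $\eta_{\ell_N}$ about $\ell_N\Delta$ are pairwise disjoint modulo $1$.

The delays are now unbounded, so the envelope of $T$ near $k$ need not control $V_k(T)$. We use a second envelope. The function
$$G(t)=1+\sum_\ell\alpha_\ell|T(t-\ell\Delta)|^2$$
is a positive trigonometric polynomial, and $\log G(k)=V_k(T)$. By the Fejér–Riesz theorem, $G=|g|^2$ for some $g$ of period $p$ and degree at most $m$. Apply Lemma 7 to $T$ to obtain $\mathcal Z$ and $u_k$, and to $g$ to obtain $\mathcal Z'$ and $v_k$. Let $\Lambda_k$ be the larger of the two numbers that the lemma provides.

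Define
$$N_k=\min\{N\ge0:\operatorname{dist}(k-\ell_N\Delta,\mathcal Z)\ge\eta_{\ell_N}\},$$
$$N_k'=\min\{N\ge0:\operatorname{dist}(k+\ell_N\Delta,\mathcal Z')\ge\eta_{\ell_N}\}.$$
Since the arcs are disjoint, distinct pairs $(k,N)$ with $N<N_k$ use distinct points of $\mathcal Z$ modulo $p$. Hence $\sum_kN_k\le m$, and likewise $\sum_kN_k'\le m$.

Fix $k$, write $\ell=\ell_{N_k}$ and $\ell'=\ell_{N_k'}$, and put
$$\Xi_k=\Lambda_k\big(1+(\ell+\ell')\Delta\big)^5\log(e/\eta_{\ell+\ell'}).$$
By (14) applied to $T$,
$$G(k)\ge\alpha_\ell|T(k-\ell\Delta)|^2\ge\alpha_\ell e^{u_k-\Xi_k}.\tag{21}$$
We also have
$$\begin{aligned}
e^{v_k-\Xi_k}&\le G(k+\ell'\Delta)\\
&=1+\sum_{j\ge0}\alpha_{j+\ell'}|T(k-j\Delta)|^2+\sum_{j<\ell'}\alpha_j|T(k+(\ell'-j)\Delta)|^2\\
&\le G(k)+e^{u_k+\Xi_k}.
\end{aligned}\tag{22}$$
The first inequality is (14) applied to $g$. The last uses that $\{\alpha_j\}$ is nonincreasing, together with (13) applied to $T$.

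If $\alpha_\ell>0$, then (21) and (22) give
$$e^{v_k-\Xi_k}\le2G(k)\,e^{2\Xi_k}/\alpha_\ell.$$
Moreover, $\log G(k)\le v_k+\Xi_k$ by (13) applied to $g$. Since $V_k(T)\ge0$, we conclude that
$$|V_k(T)-v_k^+|\le4\,\Xi_k\Big(1+\log\frac1{\alpha_{\ell_{N_k}}}\Big).$$
This inequality is trivially true if $\alpha_\ell=0$.

By (20), $\log\Xi_k\le\log\Lambda_k+c_\delta(1+N_k+N_k')$, so $\sum_k\log\Xi_k\le c_\delta n$. Lemma 8 therefore applies with $v_k$ and $4\Xi_k$ in place of $u_k$ and $\Lambda_k$, with $\omega=1$, and with $Q(N)=1+\log(1/\alpha_{\ell_N})$. For $N\ge1$,
$$\log\min\{Q(N),\Omega\}\le\ell_N\Psi+c\le\frac N{1-\delta}\Psi+c.$$
This proves the right inequality in (19). ∎

We finally show that irrationality of $\Delta$ is not enough. Let $\alpha_\ell\propto\exp(-\ell^\kappa)$ with $\kappa>1$. At a rational spacing with denominator $q$ we have $D_q=0$, and $D_q$ is continuous in $\Delta$. Furthermore, $-\frac1L\log\mu((L,\infty))\to\infty$ locally uniformly in $\Delta$. By Proposition 6, for every $K$ each positive rational has a neighborhood on which $\sup C>K$. Baire's theorem shows that capacity is unbounded on a dense $G_\delta$ set of spacings, and such a set contains irrationals. By Theorem 3, it has Lebesgue measure zero.

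### 2.6 Bounded Delay Spread

We prove Theorem 4. Put $\omega=\lfloor d\rfloor+1$ and $\gamma=(\omega-d)/2>0$.

*Upper bound.* Apply Lemma 7, and let $N_k$ be the number of $z\in\mathcal Z$ with $k-z\in[-\gamma,d+\gamma)$. This interval has length $\omega$, so $\sum_kN_k\le\omega m$. As before, (13) gives $V_k(T)\le u_k^++c\Lambda_k$.

If $N_k=0$, then (14) with $\eta=\gamma$ applies to every delay, and $V_k(T)\ge u_k^+-c\Lambda_k$.

Now let $N_k=N\ge1$ and $D_N>0$. Use the $N$ points $k-z$ as a quantizer modulo $1$. Its squared error is at most $1/4$ and has mean at least $D_N$. It is therefore at least $D_N/2$ on a set of delays of mass at least $D_N$. For $s$ in this set,
$$\operatorname{dist}(k-s,\mathcal Z)\ge\min\big\{\gamma,\sqrt{D_N/2}\big\}.$$
Using (14) on this set, we obtain
$$V_k(T)\ge u_k^+-c\Lambda_k\Big(1+\log\frac1{D_N}\Big).$$

Lemma 8 thus applies with $Q(0)=1$ and $Q(N)=1+\log(1/D_N)$. Since $\log\min\{Q(N),\Omega\}\le N\Phi+c$, it gives
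$$C\le\omega W\Phi+c.$$
The constant depends only on $d$, $\epsilon$, and $W$.

*Lower bound.* With $L=\omega$ we have $\Phi_L\ge\Phi-\log\omega$. Proposition 6 gives $C\ge\Phi-\log(1+\Phi)-c$.

It remains to remove the logarithm when $d<1$. We repeat the proof of Proposition 6 with $L=1$, so that $\phi=\Phi$, and make the following changes.

Take the $\theta_i$ in $[-\gamma,1-\gamma)$, and let $\hat s$ be the nearest $\theta_i$ on the real line. Then
$$|s-\hat s|\le\gamma^{-1}\min_i\|s-\theta_i\|,\qquad s\in[0,d].$$
Indeed, if the minimum is below $\gamma$, then it equals $|s-\hat s|$; otherwise we use $|s-\hat s|\le1$. Label the points so that $\beta_0\ge1/N$.

Only the offset $m=0$ now occurs, so neither guard nodes nor increasing amplitudes are needed. We keep only the nodes with $1\le j\le\tau$, so that $B=\tau$ and $M=N\tau+1$. We set
$$\Gamma=\lfloor R/4\rfloor,\qquad\xi_{b,\nu}^2=P\exp(-R/2+a_{b,\nu}).$$
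The bounds (6)–(8) are unchanged. The error bound in (9) is multiplied by $1/\gamma$, which is harmless once $\phi$ exceeds a constant depending on $d$. Hence (10) holds, now with
$$\frac\tau M\ge\frac{1-1/\phi}N,\qquad\log\Gamma\ge N\phi-\log8.$$
This yields $C\ge\Phi-c$, with $c$ depending only on $d$ and $\epsilon$. ∎

## 3. Summary

For the channel (1), with band-limited inputs, one output sample per symbol, and path gains satisfying (2), we have found the following.

- With finitely many paths, the pre-loglog is the reciprocal of the number of distinct fractional delays. It equals $1$ only if all delays differ by whole samples.
- With equally spaced paths whose spacing satisfies (3), and with nonincreasing variances as in Theorem 3, the threshold for unbounded capacity is double-exponential decay. Above the threshold, capacity is asymptotic to $\Psi$.
- With bounded delay spread, capacity is unbounded exactly when the quantization error of the fractional delays decays faster than double-exponentially along a subsequence. For a spread below one sample, capacity equals $\Phi$ up to a constant.

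Rounding the delays to the sampling grid can thus multiply the pre-loglog by the number of paths, or turn a bounded capacity into an unbounded one. The exact leading constant for general profiles with spread $d\ge1$ is not determined here.

## 4. Acknowledgment

The guard intervals and increasing power levels of Section 2.2 come from Koch & Lapidoth [3] and are related to the power chains of Lapidoth [8]. The pulses are a variant of Yen's interpolation functions for recurrent nonuniform sampling [9]. The square root in Lemma 7 is the classical device for showing that analytic functions of positive real part lie in the Hardy spaces of exponent below one [10].
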